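# On-Average Stability of Multipass Preconditioned SGD via a Population Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Vary, Farghly, Kuzborskij and Rebeschini (2026) bound the excess risk of multipass Preconditioned Stochastic Gradient Descent (PSGD) on smooth strongly convex losses in terms of an effective dimension. Their main technical obstacle is the correlation between the iterates and the reused data. We give a short proof of their bound in which this correlation never has to be estimated. We compare PSGD with a run in which the loss of one example is replaced by the *population risk*. The two runs are driven apart only by the gradient noise of that example, evaluated at a point independent of it. Stability then follows from the triangle inequality, and generalisation from one first-order expansion. The argument gives an explicit bound for every iteration and sample size, and it recovers the bounds in other geometries without a spectral alignment condition.

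## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mathrm Q$, and let $\ell(x,z)$ be a loss with parameter $x\in\mathbb R^d$. The *population risk*, *empirical risk* and *excess risk* are

$$
f(x)=\mathbb E_{z\sim \mathrm Q}[\ell(x,z)],\qquad f_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i),\qquad \delta f(x)=f(x)-\inf f .
$$

Given a preconditioner $P\succ0$, multipass PSGD draws independent uniform indices $i_t\in\{1,\dots,n\}$ and sets

$$
x_{t+1}=x_t-\eta_tP\nabla\ell(x_t,z_{i_t}),\qquad t=0,1,2,\dots \tag{1}
$$

Suppose that each loss is $\alpha$-strongly convex and $\beta$-smooth in a norm $\|\cdot\|_H$. Let $\Sigma$ and $\Sigma_S$ bound the gradient covariance over the population and over the sample. The main result of Vary et al. (2026), their risk bound in the geometry of $P^{-1}$, is as follows. If

$$
n\ge 4\,\frac\beta\alpha\,\kappa(PH),\qquad r=2\lambda_{\min}(PH)\frac{\alpha\beta}{\alpha+\beta},\qquad \eta_t=\min\Big\{\frac1{\beta\lambda_{\max}(PH)},\frac{8}{r(t+1)}\Big\}, \tag{2}
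$$

then, for all sufficiently large $t$,

$$
\mathbb E[\delta f(x_t)]\le\frac{64}{r}\left(\frac{\mathbb E[\operatorname{tr}(PHP\Sigma_S)]}{t+1}+\operatorname{tr}(P\Sigma)\Big(\frac1{\sqrt{n(t+1)}}+\frac1n\Big)\right). \tag{3}
$$

For $P=H^{-1}$, the trace in the statistical term is the *effective dimension* $\operatorname{tr}(H^{-1}\Sigma)$.

Their proof is the only one we know. Like Hardt et al. (2016), Kuzborskij and Lampert (2018) and Lei and Ying (2020), it compares two runs whose samples differ in one resampled example. We instead replace that example's loss by its expectation. This device comes from leave-one-out analyses of matrix completion (Ma et al., 2020). Our contribution is the observation that it removes the difficulty from the multipass stability analysis.

### 1.1 Our contributions

1. We prove (3) under the same hypotheses and with the same constant, as a consequence of a bound valid for all $t$ (Theorem 9). The entire proof is in Appendix B.
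2. We obtain the stability lemma of Vary et al. with smaller constants and no condition on $n$ (Corollary 6).
3. We deduce their risk bounds in the other geometries from the Cauchy–Schwarz inequality (Corollary 10).

**Lower bounds.** Section 5 records a classical argument that gives their minimax lower bound with $1/2$ in place of $0.14$. It also shows that the threshold on $t$ in (3) must depend on $n$. We do not revisit their separate results on Polyak–Łojasiewicz losses or their single-pass algorithmic lower bounds.

**Notation and terminology.** For $M\succ0$ we write $\|x\|_M^2=x^\top Mx$, so the dual norm is $\|\cdot\|_{M^{-1}}$. We put $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. The point $x_0$ and the step sizes $\eta_t>0$ are deterministic, and $\mathbb E$ averages over the sample and the indices. As usual, the losses are differentiable, $f$ is finite, and $\nabla f=\mathbb E_z[\nabla\ell(\cdot,z)]$.

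## 2 Proof Sketch and Technical Challenges

If $x^*$ minimises $f$, then

$$
\mathbb E[\delta f(x_t)]=\underbrace{\frac1n\sum_{i=1}^n\mathbb E[f(x_t)-\ell(x_t,z_i)]}_{\text{generalisation}}+\underbrace{\mathbb E[f_S(x_t)-f_S(x^*)]}_{\text{optimisation}} . \tag{4}
$$

The optimisation term is standard. The obstacle in the generalisation term is that $x_t$ depends on $z_i$, so the covariance bound does not apply to $\nabla\ell(x_t,z_i)$.

### 2.1 Decoupling via the Population Risk

Fix $i$. Starting from $y_0=x_0$, and using the same indices as in (1), define

$$
y_{t+1}=\begin{cases}y_t-\eta_tP\nabla\ell(y_t,z_{i_t}),& i_t\ne i,\\ y_t-\eta_tP\nabla f(y_t),& i_t=i.\end{cases}
$$

This run never reads $z_i$, so $y_t$ is independent of $z_i$ after any number of passes. Put $\xi_t=\nabla\ell(y_t,z_i)-\nabla f(y_t)$. Conditioning on $y_t$ gives

$$
\mathbb E[\ell(y_t,z_i)]=\mathbb E[f(y_t)],\qquad \mathbb E[\xi_t\xi_t^\top]\preceq\Sigma . \tag{5}
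$$

In terms of the update map $G_t(x)=x-\eta_tP\nabla\ell(x,z_{i_t})$, the two runs are

$$
x_{t+1}=G_t(x_t),\qquad y_{t+1}=G_t(y_t)+\eta_t\mathbf 1\{i_t=i\}P\xi_t . \tag{6}
$$

Thus they apply the *same* contraction at every step, even when $i_t=i$. They differ by a perturbation that occurs with probability $1/n$, and (5) bounds its second moment directly.

### 2.2 Comparison with the Resampling Argument

The coupling removes the two central steps of the earlier proof.

- With a resampled example, the perturbation is correlated with the iterates. Vary et al. split it into four terms, two of which feed the unknown stability back into its own recursion. They absorb these by taking $n$ large. In (6) there is nothing to split or absorb.
- Their passage from stability to generalisation involves an uncentred gradient. This puts the excess risk on both sides of an inequality, which must then be solved. Expanding $f-\ell(\cdot,z_i)$ at $y_t$ involves only the centred vector $\xi_t$.

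Two further simplifications are independent of the coupling. A one-step induction replaces the burn-in and tail estimates for the step sizes. Also, the bound in $\|\cdot\|_{P^{-1}}$ implies those in the other norms, so no generalised co-coercivity inequality is needed.

## 3 Preliminaries

We use the assumptions of Vary et al. (2026).

**Assumption 1** (Population noise). There is $\Sigma\succ0$ with $\operatorname{Cov}_{z\sim\mathrm Q}(\nabla\ell(x,z))\preceq\Sigma$ for all $x$.

**Assumption 2** (Curvature). There are $H\succ0$ and $0<\alpha\le\beta$ such that, for all $x,y,z$,

$$
\frac\alpha2\|y-x\|_H^2\le\ell(y,z)-\ell(x,z)-\langle\nabla\ell(x,z),y-x\rangle\le\frac\beta2\|y-x\|_H^2 .
$$

**Assumption 3** (Sample noise). For $j$ uniform on $\{1,\dots,n\}$, we have $\operatorname{Cov}_j(\nabla\ell(x,z_j))\preceq\Sigma_S$ for all $x$.

We abbreviate

$$
\mu=\alpha\lambda_{\min}(PH),\qquad L=\beta\lambda_{\max}(PH),\qquad V=\mathbb E[\operatorname{tr}(PHP\Sigma_S)].
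$$

We take $V<\infty$, since otherwise the risk bounds are trivial. The gradients are uniformly Lipschitz and are square integrable at $x_0$, so all the expectations below are finite.

**The geometry of the preconditioner.** The matrix $P^{1/2}HP^{1/2}$ is similar to $PH$. Hence $\mu P^{-1}\preceq\alpha H$ and $\beta H\preceq LP^{-1}$. Each of the functions $g=\ell(\cdot,z),\ f_S,\ f$ therefore satisfies

$$
\frac\mu2\|y-x\|_{P^{-1}}^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|_{P^{-1}}^2 . \tag{7}
$$

In this norm the usual contractivity of a gradient step applies.

**Lemma 4** (Contractivity). *Under Assumption 2, if $\eta_t\le1/L$, then $G_t$ is $(1-\mu\eta_t)$-Lipschitz in $\|\cdot\|_{P^{-1}}$.*

**Step size sequences.** The step sizes enter our bounds through $\pi_0=1$, $b_0=0$ and

$$
\pi_{t+1}=(1-\mu\eta_t)\pi_t,\qquad b_{t+1}=(1-\mu\eta_t)b_t+\eta_t^2,\qquad \varepsilon_t=\Big(\frac{1-\pi_t}{\mu^2n^2}+\frac{b_t}{n}\Big)^{1/2}. \tag{8}
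$$

## 4 Excess risk bounds of PSGD via the population coupling

Stability needs only contractivity and the noise bound. In the next two statements, $\mu$ may be any positive number, with (8) defined accordingly.

**Lemma 5** (Stability of the coupling). *Let Assumption 1 hold and let $M\succ0$. Suppose that, for every $t$, we have $\mu\eta_t\le1$ and $G_t$ is $(1-\mu\eta_t)$-Lipschitz in $\|\cdot\|_M$. Then, for all $n$, $i$ and $t$,*

$$
\mathbb E\|x_t-y_t\|_M^2\le\operatorname{tr}(PMP\Sigma)\,\varepsilon_t^2 .
$$

The proof is in Appendix B.2. Stability under resampling follows, although we will not need it. Let $x_t^{(i)}$ be the run (1) with the same indices and with $z_i$ replaced by an independent copy.

**Corollary 6** (On-average parameter stability). *Under the hypotheses of Lemma 5,*

$$
\mathbb E\|x_t-x_t^{(i)}\|_M^2\le2\operatorname{tr}(PMP\Sigma)\,\varepsilon_t^2 .
$$

Appendix C.1 proves this and compares the constants with those of Vary et al.

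### 4.1 Risk bounds for strongly convex smooth losses

The next two lemmata bound the two terms of (4).

**Lemma 7** (Generalisation). *Under Assumptions 1 and 2, if all step sizes are at most $1/L$, then for every $i$ and $t$,*

$$
\mathbb E[f(x_t)-\ell(x_t,z_i)]\le\operatorname{tr}(P\Sigma)\Big(\varepsilon_t+\frac L2\varepsilon_t^2\Big).
$$

**Lemma 8** (Optimisation). *Under Assumptions 1–3, if all step sizes are at most $1/L$, then for every $t$,*

$$
\mathbb E[f_S(x_t)-f_S(x^*)]\le\pi_t\,\delta f(x_0)+\frac\beta2Vb_t .
$$

**Theorem 9** (Excess risk of multipass PSGD). *Let Assumptions 1–3 hold and let $P\succ0$.*

*(a) If all step sizes are at most $1/L$, then for all $n\ge1$ and $t\ge0$,*

$$
\mathbb E[\delta f(x_t)]\le\pi_t\,\delta f(x_0)+\frac\beta2Vb_t+\operatorname{tr}(P\Sigma)\Big(\varepsilon_t+\frac L2\varepsilon_t^2\Big).
$$

*(b) Let $n\ge L/\mu$ and $\eta_t=\min\{\eta_{\max},8/(r(t+1))\}$, with any $0<r\le2\mu$ and $0<\eta_{\max}\le1/L$. Then for all $t\ge0$,*

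$$
\mathbb E[\delta f(x_t)]\le\Big(\frac{\eta_t}{\eta_0}\Big)^4\delta f(x_0)+\frac{16\beta V}{3\mu r(t+1)}+\frac{\operatorname{tr}(P\Sigma)}{r}\Big(\frac{10}{\sqrt{n(t+1)}}+\frac4n\Big). \tag{9}
$$

*(c) Under the conditions of (b), and in particular under (2), the bound (3) holds for all sufficiently large $t$.*

The proof is in Appendix B.5.

### 4.2 Risk bounds in other geometries

**Corollary 10** (Arbitrary geometry). *For every $M\succ0$, Theorem 9(c) remains true with $\operatorname{tr}(P\Sigma)$ in (3) replaced by $\sqrt{\operatorname{tr}(M^{-1}\Sigma)\operatorname{tr}(PMP\Sigma)}$.*

Vary et al. state this for spectrally aligned preconditioners, with $M=H$ or with $M$ in a family $M_\theta$ interpolating between $H$ and $P^{-1}$. Appendix C.2 proves the corollary and checks that it covers their step sizes and sample sizes.

## 5 Lower bounds on the expected risk

Vary et al. obtain their minimax bound by applying Assouad's lemma to a Gaussian location family. For the same family, the textbook Bayes argument (Lehmann and Casella, 1998, Chapter 5) is shorter and gives a better constant.

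**Proposition 11** (Minimax lower bound). *Let $\ell(x,z)=\frac\alpha2\|x-z\|_H^2$ and $\mathrm Q_m=\mathcal N(m,\alpha^{-2}H^{-1}\Sigma H^{-1})$, so that the gradient covariance equals $\Sigma$. Every estimator $\hat x$ satisfies*

$$
\sup_{m\in\mathbb R^d}\mathbb E_{S\sim \mathrm Q_m^n}[\delta f(\hat x(S))]\ge\frac{\operatorname{tr}(H^{-1}\Sigma)}{2\alpha n}.
$$

For $P=H^{-1}$ and the step sizes in (2), the bound in Theorem 9(a) converges to $2+\beta/(\alpha n)$ times this quantity as $t\to\infty$.

The threshold on $t$ in Theorem 9(c) depends on $n$. This cannot be avoided in (3), even with the normalisation $\lambda_{\max}(P)=\lambda_{\max}(H)=1$.

**Proposition 12** (The threshold depends on $n$). *There is a normalised instance of Assumptions 1–3, with $r$ and $\eta_t$ as in (2), such that for each sufficiently large fixed $t$, inequality (3) fails for all sufficiently large $n$.*

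Both propositions are proved in Appendix D. When $t$ is small relative to $n$, one should therefore use (9).

## Appendix A. Additional related work

**Algorithmic stability.** Coupling two runs through their indices and using contractivity is the method of Hardt et al. (2016). Kuzborskij and Lampert (2018) brought in the gradient variance, for Lipschitz losses. Lei and Ying (2020) removed the Lipschitz assumption by combining mean-square parameter stability with smoothness, as Lemma 7 also does. For strongly convex losses, Lei et al. (2023) obtain a stability bound that accumulates terms of order $\eta_t^2/n+\eta_t/(\mu n^2)$, as ours does, but weighted by the training loss instead of the noise covariance. Liu and Tong (2024) use replace-one stability to analyse exact empirical minimisers without a uniform Lipschitz condition.

**Leave-one-out sequences.** Schliserman and Koren (2022) analyse SGD by replacing one loss with zero. This also gives independence, but leaves an uncentred gradient as the perturbation. Ma et al. (2020) replace one row and column of a matrix completion objective by its population version, in order to control gradient descent row by row. Our sequence $y_t$ is the analogue for one training example.

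## Appendix B. Proofs for the main risk bound

### B.1 Proof of Lemma 4

We use one textbook fact (Nesterov, 2018, Theorem 2.1.5). If a differentiable function $\psi$ satisfies

$$
0\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\frac K2\|y-x\|^2\quad\text{for all }x,y,
$$

then $\|\nabla\psi(x)-\nabla\psi(y)\|_*\le K\|x-y\|$, where $\|\cdot\|_*$ is the dual norm.

By (7), this applies to $\psi=\frac12\|\cdot\|_{P^{-1}}^2-\eta_t\ell(\cdot,z_{i_t})$ in the norm $\|\cdot\|_{P^{-1}}$, with $K=1-\mu\eta_t$. The lemma follows because $G_t=P\nabla\psi$ and $\|Pv\|_{P^{-1}}=\|v\|_P$. ∎

### B.2 Proof of Lemma 5

Write $D_t^2=\mathbb E\|x_t-y_t\|_M^2$, $\tau^2=\operatorname{tr}(PMP\Sigma)$ and $q=1-\mu\eta_t$. By (6),

$$
\|x_{t+1}-y_{t+1}\|_M\le q\|x_t-y_t\|_M+\eta_t\mathbf 1\{i_t=i\}\|P\xi_t\|_M .
$$

The index $i_t$ is independent of $(x_t,y_t,\xi_t)$, and $\mathbb E\|P\xi_t\|_M^2\le\tau^2$ by (5). Square, take expectations and apply Cauchy–Schwarz:

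$$
D_{t+1}^2\le q^2D_t^2+\frac{2q\eta_t\tau D_t}{n}+\frac{\eta_t^2\tau^2}{n}\le qD_t^2+\tau^2\Big(\frac{\eta_t}{\mu n^2}+\frac{\eta_t^2}{n}\Big).
$$

The second step uses $2\tau D_t/n\le\mu D_t^2+\tau^2/(\mu n^2)$, together with $q+\mu\eta_t=1$ and $0\le q\le1$. By (8), the sequence $\tau^2\varepsilon_t^2$ satisfies this last recursion with equality. Both sequences start at zero, so $D_t^2\le\tau^2\varepsilon_t^2$. ∎

### B.3 Proof of Lemma 7

Put $\Delta=x_t-y_t$. By (7),

$$
\begin{aligned}
f(x_t)&\le f(y_t)+\langle\nabla f(y_t),\Delta\rangle+\tfrac L2\|\Delta\|_{P^{-1}}^2,\\
\ell(x_t,z_i)&\ge\ell(y_t,z_i)+\langle\nabla\ell(y_t,z_i),\Delta\rangle .
\end{aligned}
$$

Subtract and take expectations. The values at $y_t$ cancel by (5), which leaves

$$
\mathbb E[f(x_t)-\ell(x_t,z_i)]\le-\mathbb E\langle\xi_t,\Delta\rangle+\frac L2\,\mathbb E\|\Delta\|_{P^{-1}}^2 .
$$

We have $\mathbb E\|\xi_t\|_P^2\le\operatorname{tr}(P\Sigma)$ by (5). Lemmata 4 and 5 with $M=P^{-1}$ give $\mathbb E\|\Delta\|_{P^{-1}}^2\le\operatorname{tr}(P\Sigma)\varepsilon_t^2$. Cauchy–Schwarz completes the proof. ∎

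### B.4 Proof of Lemma 8

This is the standard descent argument (Bottou et al., 2018, Section 4), which Vary et al. also use. Put $g=\nabla f_S(x_t)$. Assumptions 2 and 3 give

$$
\begin{aligned}
\mathbb E[f_S(x_{t+1})\mid S,x_t]&\le f_S(x_t)-\eta_t\|g\|_P^2+\frac{\beta\eta_t^2}{2}\big(\|Pg\|_H^2+\operatorname{tr}(PHP\Sigma_S)\big)\\
&\le f_S(x_t)-\frac{\eta_t}2\|g\|_P^2+\frac{\beta\eta_t^2}{2}\operatorname{tr}(PHP\Sigma_S),
\end{aligned}
$$

since $\beta\|Pg\|_H^2\le L\|g\|_P^2$ and $L\eta_t\le1$. The lower bound in (7) gives

$$
f_S(x_t)-f_S(x^*)\le\langle g,x_t-x^*\rangle-\frac\mu2\|x_t-x^*\|_{P^{-1}}^2\le\frac{\|g\|_P^2}{2\mu}.
$$

Hence $\phi_t=\mathbb E[f_S(x_t)-f_S(x^*)]$ satisfies $\phi_{t+1}\le(1-\mu\eta_t)\phi_t+\frac\beta2V\eta_t^2$, with $\phi_0=\delta f(x_0)$. The claim follows from (8) by induction. ∎

### B.5 Proof of Theorem 9

**(a)** Insert Lemmata 7 and 8 into (4).

**(b)** The sequence $1/\eta_t$ increases by at most $r/8\le\mu/4$ per step. Hence

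$$
\eta_{t+1}\ge\frac{\eta_t}{1+\mu\eta_t/4}\ge\eta_t\Big(1-\frac{\mu\eta_t}4\Big).
$$

It follows by induction that $\pi_t\le(\eta_t/\eta_0)^4$ and $b_t\le4\eta_t/(3\mu)$, because

$$
1-\mu\eta_t\le\Big(1-\frac{\mu\eta_t}4\Big)^4\qquad\text{and}\qquad(1-\mu\eta_t)\frac{4\eta_t}{3\mu}+\eta_t^2=\frac{4\eta_t}{3\mu}\Big(1-\frac{\mu\eta_t}4\Big).
$$

With $\eta_t\le8/(r(t+1))$, these two bounds give the first two terms of (9).

For the last term, $\eta_t\le1/L$ and $n\ge L/\mu$ give $L^2\varepsilon_t^2\le1+\frac43<4$. Also $1/\mu\le2/r$, so $b_t\le 64/(3r^2(t+1))\le25/(r^2(t+1))$. Therefore

$$
\varepsilon_t+\frac L2\varepsilon_t^2\le2\varepsilon_t\le\frac2{\mu n}+2\sqrt{\frac{b_t}n}\le\frac4{rn}+\frac{10}{r\sqrt{n(t+1)}} .
$$

**(c)** The first two terms of (9) tend to zero. Once their sum is at most the positive number $60\operatorname{tr}(P\Sigma)/(rn)$, inequality (9) implies (3). Finally, (2) is the special case $n\ge4L/\mu$, $\eta_{\max}=1/L$ and $r=2\mu\beta/(\alpha+\beta)\le2\mu$. ∎

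## Appendix C. Proofs of the corollaries

### C.1 Proof of Corollary 6

Condition on the indices and on $(z_j)_{j\ne i}$. Then $y_t$ is fixed, and the vectors $x_t-y_t$ and $x_t^{(i)}-y_t$ are i.i.d. Their $M$-inner product therefore has nonnegative expectation. Thus $\mathbb E\|x_t-x_t^{(i)}\|_M^2\le2\,\mathbb E\|x_t-y_t\|_M^2$, and Lemma 5 applies. ∎

**Comparison of constants.** Vary et al. assume that $r\eta_t\le1$ and that each update multiplies squared $M$-distances by at most $1-r\eta_t$. Our hypothesis then holds with $\mu=r/2$. Put

$$
T_t=\sum_{s<t}\eta_s,\qquad \bar\eta_t=\sum_{s<t}e^{-r(T_t-T_s)/4}\eta_s^2 .
$$

Since $e^{-u}\le1-u/2\le e^{-u/4}$ on $[0,1]$,

$$
1-\pi_t\le1-e^{-rT_t}\le4(1-e^{-rT_t/4}),\qquad b_t\le\sum_{s<t}e^{-r(T_t-T_{s+1})/4}\eta_s^2\le e^{1/4}\bar\eta_t .
$$

So, for every $n$,

$$
\mathbb E\|x_t-x_t^{(i)}\|_M^2\le\Big(\frac{3\bar\eta_t}{n}+\frac{32(1-e^{-rT_t/4})}{n^2r^2}\Big)\operatorname{tr}(PMP\Sigma).
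$$

Their lemma has $8$ and $64$ in place of $3$ and $32$, and requires a lower bound on $n$.

### C.2 Proof of Corollary 10

Cauchy–Schwarz for the Frobenius inner product gives

$$
\operatorname{tr}(P\Sigma)=\big\langle M^{-1/2}\Sigma^{1/2},M^{1/2}P\Sigma^{1/2}\big\rangle_F\le\sqrt{\operatorname{tr}(M^{-1}\Sigma)\operatorname{tr}(PMP\Sigma)} .\qquad ∎
$$

**Comparison of hypotheses.** For $M=M_\theta$ with $\theta\in[0,1]$, where $M_0=H$, Vary et al. have an alignment constant $C\in(0,1]$ and take

$$
r=\frac{2\mu C\beta}{\alpha+\beta},\qquad\eta_{\max}=\frac{C}{L\,\kappa(PH)^{1-\theta}},\qquad n\ge\frac{8\beta}{r}\sqrt{\lambda_{\max}(HPMP)\,\lambda_{\max}(M^{-1}H)} .
$$

Clearly $r\le2\mu$ and $\eta_{\max}\le1/L$. The square root equals $\|H^{1/2}PM^{1/2}\|_{\rm op}\|M^{-1/2}H^{1/2}\|_{\rm op}$, which is at least $\|H^{1/2}PH^{1/2}\|_{\rm op}=\lambda_{\max}(PH)$. Thus $n\ge8L/r\ge4L/\mu$, and the conditions of Theorem 9(b) hold.

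## Appendix D. Proofs for the lower bounds

### D.1 Proof of Proposition 11

Let $\Gamma=\alpha^{-2}H^{-1}\Sigma H^{-1}$. Under $\mathrm Q_m$ we have $\delta f(x)=\frac\alpha2\|x-m\|_H^2$. For $s>0$, give $m$ the prior $\mathcal N(0,\Gamma/s)$. The posterior covariance is $\Gamma/(n+s)$, so every estimator has Bayes risk at least

$$
\frac{\alpha\operatorname{tr}(H\Gamma)}{2(n+s)}=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2\alpha(n+s)} .
$$

The supremum over $m$ is at least the Bayes risk. Let $s\downarrow0$. ∎

### D.2 Proof of Proposition 12

Take $d=2$, $p=2^{-10}$, $x_0=0$ and

$$
\ell(x,z)=\tfrac12\|x-z\|_2^2,\qquad H=I,\qquad P=\operatorname{diag}(1,p),\qquad z\sim\mathcal N(0,\Sigma),\qquad\Sigma=\operatorname{diag}(p^2,1).
$$

Let $\Sigma_S$ be the empirical covariance. Then $\alpha=\beta=1$, $r=\mu=p$ and $V\le2p^2$. As $n\to\infty$ with $t$ fixed, the right side of (3) has upper limit at most $128p/(t+1)=1/(8(t+1))$.

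Let $\zeta_j$ be the second coordinate of $z_j$. The second coordinate of $x_t$ is $\sum_{s<t}w_s\zeta_{i_s}$, with deterministic weights $w_s\ge0$ that sum to $1-\pi_t$. The variables $\zeta_{i_s}$ are centred, with unit variance and pairwise covariance $1/n\ge0$. Hence, for every $n$,

$$
\mathbb E[\delta f(x_t)]\ge\frac12\sum_{s<t}w_s^2\ge\frac{(1-\pi_t)^2}{2t}.
$$

The sequence $\pi_t$ does not depend on $n$ and tends to zero. Once $\pi_t\le1/2$, this lower bound is at least $1/(8t)$, which exceeds $1/(8(t+1))$. ∎
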